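\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\gt}{\boldsymbol{\theta}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dist}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\alg}{\texttt{RENEW}}

\title{Fading History: The Price of Forgetting\\in Contextual Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

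\begin{abstract}
In history-constrained contextual dueling bandits, a recommender asks the user to compare each new item with one consumed earlier. An exploratory item is thus paid for once and queried many times, provided that the user never forgets it. We ask how much of this benefit survives when the signal in a comparison with an item of age $a$ is damped by a factor $w(a)$. For context sets of $k$ uniform points in the unit ball, we determine the minimax regret up to constant factors, for every dimension $d$, horizon $T$, size $2\le k\le\infty$ and nonincreasing curve $w$. When the whole ball is available, $o(\sqrt T)$ regret is possible if and only if $\sum_a w(a)^2=\infty$. The power law $w(a)=a^{-\gamma}$ gives regret of order $T^{2\gamma/(1+2\gamma)}$ for $0<\gamma<1/2$, and $\sqrt{T/\log T}$ at $\gamma=1/2$. A single algorithm is optimal for all curves without knowing which one it faces. For general context distributions with a margin exponent $q\in[1,2)$, we show that the critical rate of forgetting moves to $\gamma=1-1/q$, and we find the optimal regret below it.
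\end{abstract}

\section{Introduction}

A recommender system that learns from comparisons faces a dilemma. Good recommendations resemble one another, and comparing similar items reveals little about a user's tastes. Sankagiri, Etesami, Fatemi and Grossglauser \cite{roam} proposed a way around it: compare the item just consumed with any item from the user's history. In this \emph{history-constrained} model of contextual dueling bandits (CDBs), a few exploratory items can serve as references forever. However, a viewer is unlikely to recall the first film of a thousand as well as the last. Once old references fade, the platform has to replace them, and replacements cost regret. This leads to our question: \emph{how fast can a user forget before recycling the history stops paying off?}

\paragraph{Model Contribution.} We give the user a \emph{forgetting curve} $w$. In a comparison with an item consumed $a$ rounds ago, the utility difference is multiplied by $w(a)$; equivalently, the noise is multiplied by $1/w(a)$. The model of \cite{roam} is the case $w\equiv1$. Other cases include a window of the $m$ latest items and the power laws commonly fitted to human retention \cite{wixted}. Items drawn uniformly from a ball are the test case of \cite{roam}, and for them we give one formula for the minimax regret that covers all curves. Its upper and lower bounds differ by a constant that depends only on the link function. The formula exhibits every polynomial rate between $\log T$ and $\sqrt T$, with a phase transition at $w(a)=a^{-1/2}$. This borderline is itself a natural curve: it arises when the noise variance grows linearly with the delay, as in diffusion models of memory \cite{kinchla}.

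\paragraph{Algorithmic Contribution.} We present an algorithm, \alg, that attains the formula without knowing $w$. It knows the link function only through bounds on its slope. The algorithm rests on a rent-or-buy rule: keep an exploratory item as a reference until the regret accumulated since its consumption is comparable to its price. This lifetime turns out to be right for every forgetting curve. The curve matters for weighting the answers and for deciding whether to buy references at all, and a crude estimate suffices for both.

\paragraph{Related Work.} The closest work is \cite{roam}, which modifies the concurrent CDB model of \cite{saha,bengs}. It proves an $\tilde O(\sqrt T)$ upper bound under perfect memory, and remarks, without analysis, that confining queries to recent items could be harmful. Comparisons with the immediately preceding item appear in preferential Bayesian optimization \cite{xu,erarslan}. Sliding-window bandits \cite{braverman} concern arms that expire and learners with little storage, rather than a forgetful user. We know of no earlier regret bound in terms of a user's forgetting curve.

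The extremes of our formula have counterparts for numerical feedback. Linear bandits on the ball have regret $\Theta(d\sqrt T)$ \cite{rt,zhang}. Logarithmic or polylogarithmic regret is possible with full information on curved sets \cite{huang}, and with diverse contexts \cite{bastani,kim}. Queries that incur no regret were studied in \cite{avner}. We also borrow several tools. The lower bound uses a van Trees inequality \cite{gill,jupp} and the principle that regret limits information \cite{rt,keskin}. The algorithm draws on epoch-greedy exploration \cite{langford}, rent-or-buy balancing \cite{karlin}, gradient steps from comparisons \cite{yue}, two-point estimates \cite{adx}, and gradient descent in epochs \cite{hazan}. What is new is the rate at which a fading history converts regret into information, and a way of attaining that rate when the curve is unknown.

\section{Model and Algorithm}

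\paragraph{Basic Setup.} The user has an unknown unit vector $\gt\in\mathbb R^d$, where $d\ge2$. In round $t$, the platform sees a set $\X_t$ of $k\ge2$ independent draws from a distribution $\dist$ on the unit ball. It recommends $\x_t\in\X_t$. For $t\ge2$, it also chooses an age $a_t\in[t-1]$ and asks for a comparison with $\y_t=\x_{t-a_t}$. Given everything so far, the answer $o_t\in\{0,1\}$ satisfies
\[
\P(o_t=1)=F\big(w(a_t)\ip{\z_t}{\gt}\big),\qquad \z_t=\x_t-\y_t .
\]
Here $1=w(1)\ge w(2)\ge\dots\ge0$. The link $F:\mathbb R\to(0,1)$ is smooth, with $F(s)+F(-s)=1$ and $0<\kappa\le F'\le K$ on $[-2,2]$. The regret in round $t$ is $r_t=\max_{\x\in\X_t}\ip{\x-\x_t}{\gt}$, and $R_T=\E\sum_{t\le T}r_t$.

Except in Section~\ref{sec:general}, $\dist$ is uniform on the ball. We also allow $k=\infty$, meaning that $\X_t$ is the whole ball. Let $R_T^*$ be the infimum of $\sup_{\gt}R_T$ over all algorithms, including those that know $w$ and $F$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants that depend only on $F,\kappa,K$.

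Let $c=\max_{\x\in\X_1}\ip{\x}{\e_1}$, and let $c_1,c_2,\dots$ be independent copies of $c$. Define
\[
M(n)=\sum_{a\le n}w(a)^2,\qquad \mu=\E c,\qquad \nu=\E\sup_{a\ge1}w(a)^2(1-c_a^2),\qquad W(n)=M(n)+\nu n .
\]
Informally, a random item costs $\mu$ in regret and yields $M(n)$ units of information over the next $n$ rounds. The number $\nu$ is the information per round that comes for free, because even optimal recommendations differ from one another. Note that $1\le W(n)\le2n$, that $w(n)^2\le M(n)/n$, and that $M(n)/n$ is nonincreasing.

\paragraph{Algorithm.} \alg\ (Algorithm~\ref{alg}) maintains a unit vector $\uu$ and works in epochs $L=1,2,4,\dots$. In epoch $L$, the squared error of $\uu$ is of order $1/L$. The \emph{height} of an item $\x$ is $\ip{\x}{\uu}$, and the \emph{greedy} item is the highest one in $\X_t$.

The basic operation is a \emph{probe}. It is specified by a rule that names a candidate item in each round, an interval $I$, and a length $n$. The probe recommends greedily until a candidate has height in $I$. It recommends that candidate, which we call the \emph{anchor} $\y$. It then recommends greedily for $n$ more rounds, comparing each item with $\y$. Given weights $h$, its \emph{score} is $S=\sum_{a\le n}h(a)(2o_{(a)}-1)$, where $o_{(a)}$ is the answer at age $a$. Whenever no comparison is specified, an arbitrary one is made and ignored.

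Epoch $L$ chooses among the following \emph{designs} for its probes. The \emph{spread} of a design is $\rho=\E[1-\ip{\y}{\uu}^2]$, which does not depend on $\uu$.
\begin{itemize}
\item In the \emph{paid design}, the candidate is a uniformly random item of $\X_t$, $I=[-L^{-1/2},L^{-1/2}]$, and $n=L$. A coordinate of a uniform point is symmetric and unimodal, with variance $1/(d+2)$. Hence a candidate is accepted with probability at least $L^{-1/2}$, and $\rho\ge3/4$.
\item In the \emph{free design} of length $n\in[L]$, the candidate is the greedy item. Among closed intervals of length at most $2/\sqrt n$ with $\P(c\in I)\ge1/(6n)$, we take one of largest spread.
\end{itemize}
The \emph{value} of a design is $Q=\rho\sum_{a\le n}h(a)^2$. The \emph{best} design maximizes $Q/n$, and we write $\widehat W=LQ/n$ for the design selected.

It remains to choose the weights. Call the contexts \emph{narrow} if $\P(c\ge0.9)\ge1/2$. If they are not narrow, consecutive greedy items are already diverse. We then always select the greedy candidate, $I=[-1,1]$, $n=1$ and $h(1)=1$.

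If the contexts are narrow, we estimate $w$. A \emph{test} is a probe of length $2L$ whose candidate is the lowest item, with $I=[-1,-0.9]$. Each of its answers $o$ gives a \emph{record}, equal to $2o-1$ if the current item has height at least $0.9$, and to $0$ otherwise. From $m_a$ records with ages in $[a,2a)$ and mean $\bar\xi_a$, we set
\begin{equation}\label{eq:h}
\delta_a=\sqrt{10\log(2L)/m_a},\qquad h(1)=1,\qquad h(a)=\min\Big\{1,\frac{(\bar\xi_a-\delta_a)_+}{4K}\Big\}\quad(2\le a\le L).
\end{equation}

\begin{algorithm}[ht]
\caption{\alg}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $d,k,T,\kappa,K$
\State Set $\alpha=\kappa/(d+1)$, $\beta=2+32K^2$, $\tau=\lceil81(d/\kappa)^2\log(2+T/d^2)\rceil$
\State Recommend $\tau$ pairs of random items, and compare the two items of each pair
\State Let $\uu=\uu_0$ be the direction of $\sum(2o-1)\z$, summed over these $\tau$ comparisons
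\State Let $\mathcal C$ be the cap of unit vectors within angle $\pi/8$ of $\uu_0$
\For{$L=1,2,4,\dots$}
\If{the contexts are narrow}
\State Run one test; compute each $h(a)$ from the first tests of all epochs $L'\in[a,L]$
\State If the best design has $\widehat W<\sqrt L$, run $\lceil\sqrt L\rceil$ extra tests and recompute $h$ from these alone
\State Select the best design
\EndIf
\For{$B=\lceil2\beta L/(\alpha^2Q)\rceil$ steps}
\State Run two probes of the selected design, with anchors $\y,\y'$ and scores $S,S'$
\State $\g\gets(S'-S)(\y-\ip{\y}{\uu}\uu)$
\State $\uu\gets\Pi\big(\uu+\frac{\alpha}{\beta L}\g\big)$, where $\Pi$ normalizes and then takes a nearest point of $\mathcal C$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The update moves $\uu$ towards anchors that do unexpectedly well. Without $w$ and $F$, the platform cannot compute what score to expect. The second probe supplies this baseline, since its anchor has almost the same height as the first.

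\section{Main Result}

Our main theorem determines the minimax regret and shows that \alg\ attains it. Sums over $L$ always range over $1,2,4,\dots$.

\begin{theorem}[Price of Forgetting]\label{thm:main}
For every $d\ge2$, $2\le k\le\infty$, $T\ge1$ and forgetting curve $w$,
\[
R_T^*\asymp\mu\,\Gamma_T,\qquad\text{where}\quad \Gamma_T=\sum_{L}\min\Big\{\frac TL,\ \frac{d^2L}{M(L)+\nu L}\Big\}.
\]
Moreover, \alg\ has $R_T\lesssim\mu\Gamma_T$ for every $\gt$ and every $w$.
\end{theorem}

To interpret the formula, write $b_L=d^2L/W(L)$. Halving a squared error of $1/L$ takes about $d^2L$ units of information. A stretch of $L$ rounds supplies $W(L)$ units at a regret of about $\mu$. Thus $b_L$ stretches are needed, unless time runs out first.

With perfect memory, the theorem gives $\mu d^2\log(1+T/d^2)$, whereas the high-probability bound of \cite{roam} is $\tilde O(d^{3/2}\sqrt T)$ for these contexts. The following corollary shows how this gain erodes.

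\begin{corollary}\label{cor}
(a) Let $k=\infty$ and $N=T/d^2\ge1$. Then $R_T^*/d^2$ has the following order, with constants that may depend on $\gamma$.
\begin{center}
\begin{tabular}{ll}
\toprule
Forgetting curve & $R_T^*/d^2$\\
\midrule
$w(a)=\mathbf 1\{a\le m\}$ & $\log(1+\min\{m,N\})+\sqrt{N/m}$\\
$w(a)=a^{-\gamma}$, $0<\gamma<1/2$ & $N^{2\gamma/(1+2\gamma)}$\\
$w(a)=a^{-1/2}$ & $\sqrt{N/\log(2N)}$\\
$w(a)=a^{-\gamma}$, $\gamma>1/2$ & $\sqrt N$\\
\bottomrule
\end{tabular}
\end{center}
(b) For $k=\infty$ and fixed $d$ and $w$, we have $R_T^*=o(\sqrt T)$ if and only if $\sum_aw(a)^2=\infty$.

\noindent(c) Let $k<\infty$, $w(a)=a^{-\gamma}$ with $0<\gamma<1/2$, and $T_0=k^{(1+2\gamma)/(\gamma(d+1))}$. With constants that may depend on $d$ and $\gamma$, we have $R_T^*\asymp T^{2\gamma/(1+2\gamma)}$ for $T\le T_0$, and $R_T^*\asymp k^{2/(d+1)}\log(2T/T_0)$ for $T\ge T_0$.
\end{corollary}

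Thus, when the whole ball is available, a square-summable memory is only a constant factor better than remembering the last item. A window matches perfect memory only if its length is at least of order $N/\log^2(2N)$.

Two lemmas give the lower bound, and four more give the upper bound. Their proofs, and that of the corollary, are in the appendix.

\subsection{The Information in a Fading History}

The first lemma holds because an item has any given age only once.

\begin{lemma}[Information Budget]\label{lem:budget}
For all $v_1,\dots,v_t\in[0,1]$, all ages $a_s\in[s-1]$ and every integer $L\ge1$,
\[
\sum_{s=2}^tw(a_s)^2(v_s+v_{s-a_s})\le M(L)\Big(2\sum_{s\le t}v_s+\frac tL\Big).
\]
\end{lemma}

Let $P_{\vv}$ be the projection orthogonal to a unit vector $\vv$, and let $J$ be the maximum of $F'^2/(F(1-F))$ on $[-2,2]$. The second lemma says that a lack of information forces regret.

\begin{lemma}[Regret from Uncertainty]\label{lem:vt}
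Let $\gt$ be uniform on the sphere, and let all expectations include $\gt$. For every algorithm and every $t\ge0$,
\[
R_{t+1}-R_t\ge\frac{\mu d^2}{8(d^2+\mathcal I_t)},\qquad\text{where}\quad\mathcal I_t=J\,\E\sum_{s=2}^tw(a_s)^2\norm{P_{\gt}\z_s}^2 .
\]
\end{lemma}

\subsection{Learning from Probes}

The initial phase locates $\gt$ roughly. After that, each pair of probes gives a useful gradient, as long as the weights do not overestimate the user's memory.

\begin{lemma}[Warm Start]\label{lem:warm}
We have $\P(\gt\notin\mathcal C)\le\min\{1,d^2/T\}$. If $\gt\in\mathcal C$ and $\norm{\vv}\ge1$, then $\norm{\Pi(\vv)-\gt}\le\norm{\vv-\gt}$.
\end{lemma}

\begin{lemma}[Twin Probes]\label{lem:probe}
Suppose $\uu,\gt\in\mathcal C$ and $0\le h\le w$. Given the past, a step in epoch $L$ satisfies
\begin{equation}\label{eq:moments}
\E\ip{\g}{\gt-\uu}\ge\alpha Q\norm{\uu-\gt}^2,\qquad \E\norm{\g}^2\le\beta Q\big(1+L\norm{\uu-\gt}^2\big).
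\end{equation}
\end{lemma}

\begin{lemma}[Contraction]\label{lem:sgd}
Let $0<\alpha\le1\le\beta$ and $0<Q\le L\le1/\epsilon$. Suppose each step satisfies \eqref{eq:moments} and moves to a point at least as close to $\gt$ as $\uu+(\alpha\epsilon/\beta)\g$. Starting from $\uu$, the expected squared error after $i$ steps is at most $\epsilon+\exp(-i\alpha^2\epsilon Q/\beta)\norm{\uu-\gt}^2$.
\end{lemma}

Finally, the selected design collects a constant fraction of the available information. Here and below, we imagine the algorithm running beyond time $T$.

\begin{lemma}[Calibration]\label{lem:cal}
Condition on an initial phase with $\gt\in\mathcal C$. For each $L$ there is an event $\mathcal E_L$, determined before the steps of epoch $L$ and of probability at least $1-L^{-4}/8$, on which $h\le w$ and $\widehat W\gtrsim W(L)$. Moreover, there is a constant $C_0$ such that, if $W(L)>C_0\sqrt L$, the extra tests are run with probability at most $L^{-4}/8$.
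\end{lemma}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of the lower bound]
Draw $\gt$ uniformly from the sphere. The variables $c_s=\max_{\x\in\X_s}\ip{\x}{\gt}$ are independent copies of $c$. Since $\ip{\x_s}{\gt}=c_s-r_s$,
\[
\norm{P_{\gt}\x_s}^2\le1-\ip{\x_s}{\gt}^2\le(1-c_s^2)+v_s,\qquad v_s=\min\{1,2r_s\}.
\]
However $a_s$ is chosen, both $w(a_s)^2(1-c_s^2)$ and $w(a_s)^2(1-c_{s-a_s}^2)$ have mean at most $\nu$. Lemma~\ref{lem:budget} therefore gives, for every $L$,
\begin{equation}\label{eq:info}
\mathcal I_t\le2J\big(2\nu t+M(L)(4R_t+t/L)\big)\le8J\,W(L)\,(R_t+t/L).
\end{equation}
We choose $L$ according to the algorithm's own regret. Put $\ell_t=t/(R_t+d^2)$. Let $L(\ell)$ be the least of $1,2,4,\dots$ that is at least $\ell$, and let $\psi(\ell)=d^2/W(L(\ell))$. Taking $L=L(\ell_t)$ in \eqref{eq:info} gives $d^2+\mathcal I_t\le(1+16J)W(L)(R_t+d^2)$. Hence
\[
R_{t+1}-R_t\overset{(i)}{\ge}\frac{\mu}{8(1+16J)}\cdot\frac{\psi(\ell_t)}{R_t+d^2}\overset{(ii)}{\ge}\frac{\mu}{8(1+16J)}\int_{\ell_t}^{\ell_{t+1}}\psi(\ell)\,d\ell .
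\]
Here $(i)$ is Lemma~\ref{lem:vt}. Step $(ii)$ holds because $\psi$ is positive and nonincreasing and $\ell_{t+1}-\ell_t\le1/(R_t+d^2)$; it is trivial when $\ell_{t+1}<\ell_t$. Summing over $t$ yields
\[
R_T\gtrsim\mu\int_0^{\ell_T}\psi(\ell)\,d\ell\ge\frac\mu2\sum_{L\le\ell_T}b_L .
\]
The remaining terms of $\Gamma_T$ sum to at most $\sum_{L>\ell_T}T/L\le2R_T+2\min\{T,d^2\}$. Lemma~\ref{lem:vt} with $\mathcal I_t\le4Jt$ gives $R_T\gtrsim\mu\min\{T,d^2\}$. As $\mu\le1$, we conclude that $\mu\Gamma_T\lesssim R_T$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Given the past, any round has expected regret at most $2\mu$. By Lemma~\ref{lem:warm}, the initial phase and the event $\gt\notin\mathcal C$ together cost $O(\mu\min\{T,d^2\log(2+T/d^2)\})$. This is $O(\mu\Gamma_T)$ because $b_L\ge d^2/2$. From now on, condition on an initial phase with $\gt\in\mathcal C$.

\emph{Estimation error.} Let $E_L$ be the mean of $\norm{\uu-\gt}^2$ at the start of epoch $L$. Since $\g\perp\uu$, the vector passed to $\Pi$ has norm at least one. On $\mathcal E_L$, Lemmas~\ref{lem:warm}--\ref{lem:sgd} therefore apply with $\epsilon=1/L$. Thus
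\[
E_{2L}\le1/L+e^{-2}E_L+L^{-4}/2 .
\]
Since $E_1\le4$, induction gives $E_L\le8/L$.

\emph{Regret of a probe.} By symmetry, the greedy item has mean $\mu\uu$, so its expected regret is $\mu\norm{\uu-\gt}^2/2$. A probe of length $n$ lasts at most $7n$ rounds in expectation. A non-greedy anchor adds at most $2$ to its regret. Such anchors occur only when $n\ge L$ and the contexts are narrow, and then $\mu\ge0.45-\P(c<0)\ge0.2$. By Wald's identity, the conditional expected regret of a probe is
\begin{equation}\label{eq:probe}
O\big(\mu n(\norm{\uu-\gt}^2+1/L)\big).
\end{equation}

\emph{Regret of an epoch.} Since $Q\le n$, epoch $L$ lasts at least $L$ rounds. Hence only epochs with $L\le2T$ matter, and for these $\Delta_L=\min\{T/L,b_L\}\ge1/2$. We show that each costs $O(\mu\Delta_L)$ up to time $T$.

Regret is nonnegative, so it suffices to charge the first $B'=\min\{B,\lceil T/n\rceil\}$ steps in full. We have $nB'\lesssim\min\{d^2L^2/\widehat W,T\}$. On $\mathcal E_L$, this is $O(L\Delta_L)$. By \eqref{eq:probe} and Lemma~\ref{lem:sgd}, the contribution of this event is $O(\mu L\Delta_L(E_L+1/L))=O(\mu\Delta_L)$. For contexts that are not narrow, $\mathcal E_L$ is the sure event. For narrow ones, the paid design ensures $\widehat W\ge3/4$, so $nB'\lesssim L^2\Delta_L$ always. The complement of $\mathcal E_L$ thus contributes $O(\mu\Delta_LL^{-2})$.

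The first test costs $O(\mu)$ by \eqref{eq:probe}. At most $O(\min\{\sqrt L,T/L\})$ extra tests begin by time $T$. If $W(L)\le C_0\sqrt L$, then $b_L\gtrsim\sqrt L$, and they cost $O(\mu\Delta_L)$. Otherwise they cost $O(\mu L^{3/2}L^{-4})$ by Lemma~\ref{lem:cal}. Summing over $L$ gives $R_T\lesssim\mu\Gamma_T$.
\end{proof}

\section{General Context Distributions}\label{sec:general}

On the ball, the regret of a greedy choice is quadratic in the estimation error. We now show that the threshold $\gamma=1/2$ moves when this dependence is weaker. Let $\dist$ be any distribution on the unit ball. As in \cite{roam}, let $\Sigma=\E(\x-\y)(\x-\y)^\top$ for independent $\x,\y\sim\dist$. Consider the class of all instances $(\dist,k,\gt)$ with $k<\infty$ and $\lambda_{\min}(\Sigma)\ge\lambda$ that satisfy the margin condition
\begin{equation}\label{eq:margin}
\E\max_{\x\in\X_1}\ip{\x-\x(\uu)}{\gt}\le H\norm{\uu-\gt}^q\qquad\text{whenever }\norm{\uu}\le1 .
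\end{equation}
Here $\x(\uu)$ is any maximizer of $\ip{\cdot}{\uu}$ in $\X_1$. The condition always holds for $q=1$ and $H=2$, and the uniform ball satisfies its analogue for $q=2$. In this section, $w$, $F$ and the parameters of the class are known.

\begin{theorem}[General Contexts]\label{thm:general}
Fix $d\ge2$, $q\in[1,2)$, $H\ge17$ and $0<\lambda\le1/(4d)$. Let $L_T$ be the least of $1,2,4,\dots$ with $L^{1+2/q}\ge TM(L)$. For all $w$ and $T$, the minimax regret over the class satisfies
\[
\min\{\sqrt T,\ T/L_T\}\lesssim R_T^*\lesssim T/L_T ,
\]
with constants that do not depend on $w$ or $T$.
\end{theorem}

The bounds match whenever $T/L_T\le\sqrt T$. For $w(a)=a^{-\gamma}$, the minimax regret has order $T^{1-q/(2+2\gamma q)}$ if $0\le\gamma\le1-1/q$, and it is $\Omega(\sqrt T)$ for larger $\gamma$. Hence recycling beats $\sqrt T$ exactly when $\gamma<1-1/q$. The upper bound uses paid anchors alone, and the lower bound again rests on Lemma~\ref{lem:budget}. Both are proved in Appendix~\ref{app:general}.

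\section{Discussion}

\paragraph{Summary} The benefit of recycling a user's history is governed by the partial sums of $w(a)^2$ and by the diversity that good recommendations have on their own. On the ball, these two quantities determine the minimax regret up to constants, and not knowing the forgetting curve costs only a constant factor.

\paragraph{Scope} Our constants depend on $1/\kappa$, and we have not optimized them or run experiments. Adaptation to an unknown curve uses rotational symmetry, and we leave it open for general contexts. Theorem~\ref{thm:general} is not sharp in $d$, and its two bounds separate when $T/L_T$ is much larger than $\sqrt T$.

\paragraph{Memory Model} We have kept the assumption of \cite{roam} that answers are conditionally independent. Real errors of recall may persist, which would lower the value of an anchor. Conversely, being asked about an item may refresh the memory of it. Either effect would require a different information budget.

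\appendix
\section{Remaining Proofs}

\subsection{Information Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
The terms $w(a_s)^2v_s$ sum to at most $\sum v_s\le M(L)\sum v_s$. The pairs $(s-a_s,a_s)$ are distinct, so the terms $w(a_s)^2v_{s-a_s}$ with $a_s\le L$ sum to at most $M(L)\sum v_s$. Each remaining term is at most $w(L)^2\le M(L)/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vt}]
Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ rounds. Put $\mathbf m=\E[\gt\mid\mathcal F_t]$ and $p=\E\norm{\mathbf m}$. The next context set is independent and rotationally invariant. Hence the next recommendation has expected utility at most $\mu p$, and $R_{t+1}-R_t\ge\mu(1-p)$.

The posterior density on the sphere is proportional to
\[
\Lambda(\bt)=\prod_{s=2}^tF\big((2o_s-1)w(a_s)\ip{\z_s}{\bt}\big).
\]
Let $\nabla$ be the spherical gradient. Given $\gt$, the vector $\nabla\log\Lambda(\gt)$ is a sum of martingale differences. The $s$th has conditional second moment at most $Jw(a_s)^2\norm{P_{\gt}\z_s}^2$, so $\E\norm{\nabla\log\Lambda(\gt)}^2\le\mathcal I_t$.

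Let $\vv$ be the direction of $\mathbf m$ (any unit vector if $\mathbf m=0$). The function $\ip{\vv}{\bt}$ has spherical gradient $P_{\bt}\vv$ and spherical Laplacian $-(d-1)\ip{\vv}{\bt}$. Integrating by parts against the posterior, and then averaging, gives
\[
(d-1)p=\E\ip{P_{\gt}\vv}{\nabla\log\Lambda(\gt)}\le\sqrt{(1-p^2)\,\mathcal I_t}.
\]
The inequality uses Cauchy--Schwarz and $\E\norm{P_{\gt}\vv}^2=1-\E\ip{\vv}{\gt}^2\le1-p^2$. It follows that $2(1-p)\ge1-p^2\ge(d-1)^2/((d-1)^2+\mathcal I_t)$. Finally, $d/2\le d-1\le d$.
\end{proof}

\subsection{Estimation Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Let $\bar\z$ be the average of the $\tau$ independent vectors $(2o-1)\z$, each of norm at most $2$. By symmetry, $\E\bar\z=m\gt$, where
\[
m=\E\big[(2F(\ip{\z}{\gt})-1)\ip{\z}{\gt}\big]\ge4\kappa/(d+2)\ge2\kappa/d .
\]
Put $\ell=\log(2+T/d^2)$. We have $\E\norm{\bar\z-m\gt}\le2/\sqrt\tau$. By McDiarmid's inequality, with probability at least $1-e^{-\ell}$,
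\[
\norm{\bar\z-m\gt}\le(2+\sqrt{8\ell})/\sqrt\tau\le6\sqrt{\ell/\tau}\le m/3 .
\]
Since $1/3<\sin(\pi/8)$, the first claim follows.

For the second, normalizing $\vv$ is a projection onto the unit ball, so it does not increase the distance to $\gt$. Write the result as $\uu_0\cos\varphi+\e\sin\varphi$, with a unit vector $\e\perp\uu_0$ and $\varphi\in[0,\pi]$. Its inner product with $\gt$ is a positive multiple of $\cos(\varphi-\varphi_0)$, for some $|\varphi_0|\le\pi/8$. If $\varphi>\pi/8$, then $\Pi$ replaces $\varphi$ by $\pi/8$, which does not decrease this cosine.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Put $\widehat M=\sum_{a\le n}h(a)^2$, so that $Q=\rho\widehat M$. For a fresh greedy item $\x$ and $s\in[-1,1]$, define
\[
\phi(s)=\sum_{a\le n}h(a)\,\E\big[2F\big(w(a)(\ip{\x}{\gt}-s)\big)-1\big].
\]
Since $0\le h\le w\le1$, we have $2\kappa\widehat M\le-\phi'\le2K(n\widehat M)^{1/2}$. Given $\y$, the terms of $S$ are independent. Hence $S$ has conditional mean $\phi(\ip{\y}{\gt})$ and conditional variance at most $\widehat M$. The two probes are independent and identically distributed.

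Write $\y=b\uu+\mathbf p$ with $\mathbf p\perp\uu$. Anchors are selected by heights alone. So, given $b$, the vector $\mathbf p$ is uniform on a $(d-1)$-dimensional ball of radius $\sqrt{1-b^2}$. Thus $\zeta=\ip{\mathbf p}{\gt}$ has mean zero given $b$, and
\[
\E\zeta^2=\frac{\rho\,(1-\ip{\uu}{\gt}^2)}{d+1}\ge\frac{\rho\norm{\uu-\gt}^2}{2(d+1)},
\]
where we used $\ip{\uu}{\gt}\ge0$. The first inequality of \eqref{eq:moments} follows from
\[
\E\ip{\g}{\gt-\uu}=-\E[S\zeta]=\E\Big[\Big(\phi\big(b\ip{\uu}{\gt}\big)-\phi\big(b\ip{\uu}{\gt}+\zeta\big)\Big)\zeta\Big]\ge2\kappa\widehat M\,\E\zeta^2 .
\]
Both anchors have heights in an interval of length at most $2/\sqrt n$. Hence $|\ip{\y-\y'}{\gt}|\le2/\sqrt n+2\norm{\uu-\gt}$, and
\[
\E[(S'-S)^2\mid\y,\y']\le2\widehat M+32K^2\widehat M\big(1+n\norm{\uu-\gt}^2\big).
\]
The second inequality follows, since $\E\norm{\mathbf p}^2\le\rho$ and $n\le L$.
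\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sgd}]
Put $\eta=\alpha\epsilon/\beta$ and $D=\norm{\uu-\gt}^2$. After one step, the expected squared error is at most
\[
D-2\eta\alpha QD+\eta^2\beta Q(1+LD)\le\epsilon+(1-\eta\alpha Q)(D-\epsilon),
\]
because $\epsilon L\le1$. Since $0\le\eta\alpha Q\le1$, we can iterate this inequality.
\end{proof}

\subsection{Proof of the Calibration Lemma}

We first show that the free designs account for the term $\nu L$ in $W(L)$.

\begin{lemma}[Free Anchors]\label{lem:free}
There are numbers $s_n\ge0$, independent of $w$, such that (a) the free design of length $n$ has spread at least $s_n/4$; (b) $s_n\le s_1\log_2(2n)$; and (c) $\nu\le M(L)/L+10\max_{n\le L}w(n)^2s_n$ for every $L$.
\end{lemma}

\begin{proof}
For $k=\infty$, take $s_n=0$. Otherwise, let $\Psi$ be the distribution function of one coordinate of a uniform point. Its density is proportional to $(1-x^2)^{(d-1)/2}$. This density is log-concave, and hence so is $\Psi$. The function $G(s)=\P(1-c>s)=\Psi(1-s)^k$ is therefore log-concave with $G(0)=1$. Consequently $G(js)\le G(s)^j$ for all real $j\ge1$. Define $s_n\in(0,2)$ by $G(s_n)=1/(2\sqrt n)$. Taking $s=s_1$ and $j=\log_2(2n)$ proves (b).

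Unimodality gives $G(3/2)\le4^{-k}\le G(1)/4\le G(s_n/2)/4$. So the event $s_n/2\le1-c\le3/2$ has probability at least $3/(8\sqrt n)$, and on it $1-c^2\ge s_n/4$. Cut this range of $c$ into $\lceil\sqrt n\rceil$ equal intervals. Each has length at most $2/\sqrt n$, and one has probability at least $1/(6n)$. This proves (a).

Put $A=\max_{n\le L}w(n)^2s_n$. For $j\ge4$,
\[
\P\Big(\max_{a\le L}w(a)^2(1-c_a)>jA\Big)\le\sum_aG(js_a)\le\sum_a(2\sqrt a)^{-j}\le2^{1-j}.
\]
The maximum therefore has mean at most $5A$. Now (c) follows, because $1-c_a^2\le2(1-c_a)$ and ages above $L$ add at most $w(L)^2\le M(L)/L$ to $\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
Suppose first that the contexts are not narrow. Then $\P(-1/2\le c<0.9)\ge1/2-1/16$. Hence $\widehat W=L\,\E[1-c^2]\ge0.08L\ge0.04\,W(L)$, and we take $\mathcal E_L$ to be the sure event.

Now suppose they are narrow. The angle between $\uu$ and $\gt$ is always at most $\pi/4$. So an item of height at least $0.9$ has utility at least $(0.9-\sqrt{0.19})/\sqrt2>0.3$. Likewise, the anchor of a test has utility below $-0.3$. Given all earlier rounds, a record of age $j$ therefore has mean in $[0.6\kappa w(j),4Kw(j)]$.

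Consider either of the two computations of $h$. Each count $m_a$ is deterministic. By the Azuma--Hoeffding inequality, $\bar\xi_a$ is within $\delta_a$ of the average of its conditional means, except with probability $2(2L)^{-5}$. Let $\mathcal E_L$ be the event that this holds for all $a\le L$ in each computation performed. It fails with probability at most $L^{-4}/8$.

When these bounds hold for a computation, \eqref{eq:h} and the monotonicity of $w$ give $h(a)\le w(a)$ and $w(2a)\lesssim h(a)+\delta_a$. Write $\widehat M(n)=\sum_{a\le n}h(a)^2\ge1$. For $n\le L$, we obtain
\begin{equation}\label{eq:mhat}
M(n)\le3+2\sum_{a=2}^nw(2a)^2\lesssim\widehat M(n)+\sum_{a\le n}\delta_a^2 .
\end{equation}
In both computations, $\delta_a^2\lesssim\log(2a)/a$. In the first, this is because $m_a\ge a\log_2(2L)/2$ for $a\le\sqrt L$, and $m_a\ge a$ for larger $a$. In the second, it is because $m_a\ge a\sqrt L$. Thus \eqref{eq:mhat} and Lemma~\ref{lem:free}(a,b) give
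\[
w(n)^2s_n\le\frac{M(n)s_n}{n}\lesssim\frac{\widehat M(n)s_n}{n}+s_1\frac{\log^3(2n)}{n}\lesssim\frac{\widehat W}{L}.
\]
The last step compares the best design with the free designs of lengths $n$ and $1$. The paid design gives $\widehat W\ge\frac34\widehat M(L)$. By \eqref{eq:mhat} and Lemma~\ref{lem:free}(c), we conclude that
\[
W(L)\lesssim\widehat W+\sum_{a\le L}\delta_a^2 .
\]
In the first computation, the sum is $O(\log^2(2L))=O(\sqrt L)$. If $\widehat W\ge\sqrt L$, then $W(L)\lesssim\widehat W$, as required. Otherwise $W(L)\le C_0\sqrt L$ for a suitable constant $C_0$, which proves the claim about the extra tests. In the second computation, the sum is $O(\log^2(2L)/\sqrt L)=O(1)$. Since $\widehat W\ge3/4$, we again get $W(L)\lesssim\widehat W$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

For $k=\infty$, we have $\mu=1$, $\nu=0$ and $\Gamma_T=d^2\sum_L\min\{N/L,L/M(L)\}$. In the four rows of (a), $M(L)$ has order $\min\{L,m\}$, $L^{1-2\gamma}$, $\log(2L)$ and $1$, respectively. In the first row, each $L\le\min\{m,N\}$ contributes one. All the other terms, in every row, decay geometrically away from the point where the two arguments of the minimum meet. This gives (a).

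For any $L_0$, the sum is $O(L_0+\sqrt{N/M(L_0)})$. It is therefore $o(\sqrt N)$ if $M$ is unbounded. If $M$ is bounded, a term with $L\asymp\sqrt N$ has order $\sqrt N$. This gives (b).

For (c), Lemma~\ref{lem:free}(a) gives $\nu\ge\E[1-c^2]\ge s_1/24$. Parts (b) and (c) of that lemma, with $L\to\infty$, give $\nu\lesssim s_1$. For fixed $d$, we have $\mu\asymp1$ and $1-\Psi(1-s)\asymp s^{(d+1)/2}$ on $[0,2]$. Since $\Psi(1-s_1)^k=1/2$, we get $\nu\asymp k^{-2/(d+1)}$. Thus $b_L\asymp\min\{L^{2\gamma},k^{2/(d+1)}\}$, and summing as before proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Constants in this subsection may also depend on $d,q,H,\lambda$.

\begin{proof}[Upper bound]
Start from $\uu=0$. Epoch $L=1,2,4,\dots$ uses $\epsilon_L=L^{-2/q}$, $\alpha=\kappa\lambda/2$, $\beta=2+32K^2$ and $Q=M(L)$. It consists of $B_L=\lceil2\beta/(\alpha^2\epsilon_LQ)\rceil$ steps. A step recommends one random item $\y$, followed by $L$ greedy items that are each compared with $\y$. It forms
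\[
\g=\sum_{a\le L}w(a)\big(o_{(a)}-F(w(a)\ip{\z_{(a)}}{\uu})\big)\z_{(a)}
\]
and projects $\uu+(\alpha\epsilon_L/\beta)\g$ onto the unit ball.

The anchor has covariance $\Sigma/2$ and is independent of the greedy items. Hence
\[
\E\ip{\g}{\gt-\uu}\ge\kappa\sum_{a\le L}w(a)^2\,\E\ip{\z_{(a)}}{\gt-\uu}^2\ge\alpha Q\norm{\uu-\gt}^2 .
\]
Replacing $\uu$ by $\gt$ inside $F$ turns $\g$ into a martingale sum with second moment at most $Q$. This replacement changes $\g$ by at most $4KQ\norm{\uu-\gt}$ in norm. Since $Q\le L$, \eqref{eq:moments} holds.

We have $\epsilon_L\le4\epsilon_{2L}$ and $4(1+9e^{-2})<9$. By Lemma~\ref{lem:sgd} and induction, the mean squared error is at most $9\epsilon_L$ at the start of epoch $L$, and at most $10\epsilon_L$ throughout it. By \eqref{eq:margin} and Jensen's inequality, each step has expected regret at most $2+LH(10\epsilon_L)^{q/2}\le2+10H$.

Only epochs with $L\le2T$ matter, and at most $\min\{B_L,3T/L\}$ of their steps begin by time $T$. Epochs with $L\ge L_T$ thus cost $O(T/L_T)$ in total. Next, $B_L\lesssim L^{2/q}/M(L)$, and this bound grows by a factor of at least $2^{2/q-1}>1$ when $L$ doubles. If $L_T>1$, its value at $L_T/2$ is below $2T/L_T$. So the earlier epochs also cost $O(T/L_T)$.
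\end{proof}

\begin{proof}[Lower bound]
Put $L=\max\{L_T,\lceil\sqrt T\rceil\}$. Since $n^{1+2/q}/M(n)$ is increasing, $TM(L)\le L^{1+2/q}$. It suffices to prove a lower bound of order $T/L$. Let $\epsilon=\epsilon_0L^{-1/q}$, with a constant $\epsilon_0\le1/8$ chosen below, and let $\sigma=\epsilon^{q-1}/2$.

Let $\dist$ be uniform on two \emph{good} items $\x_\pm=\e_1/2\pm\sigma\e_2$ and the \emph{poor} items $\pm\e_2,\dots,\pm\e_d$. Its covariance is diagonal with entries at least $1/(8d)$, so $\lambda_{\min}(\Sigma)\ge1/(4d)$. Consider the users $\bt_\pm=\sqrt{1-\epsilon^2}\,\e_1\pm\epsilon\e_2$. Relative to the best item, the wrong good item loses $\epsilon^q$, and a poor item loses at least $1/4$. Let $\omega$ be the smallest nonzero utility difference between items. Choose $k$ so large that the probability $p$ that a context set misses some item satisfies $p\le1/(8L)$ and $2p\le(\omega/2)^q$.

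We check \eqref{eq:margin} for $\bt_+$; the other case is symmetric. Put $D=\norm{\uu-\bt_+}$. The regret of a greedy choice is always at most $2D$. Suppose all items are present. Choosing $\x_-$ requires $u_2\le0$, so its regret is $\epsilon^q\le D^q$. Choosing a poor item requires $D\ge1/8$, so its regret is at most $2D\le16D^q$. If some item is missing, positive regret requires $D\ge\omega/2$, and then this event contributes at most $2p\le D^q$. Thus \eqref{eq:margin} holds with $H=17$.

Fix an algorithm, and let $R_\pm$ and $\P_\pm$ be its regrets and laws under the two users. We may assume $R_+\le T/L$. Let $v_t$ indicate that $\x_t$ is poor. Then $\E_+\sum v_t\le4R_++pT\le5T/L$. The divergence between Bernoulli laws with means $F(s)$ and $F(s')$ is $O((s-s')^2)$ for $s,s'\in[-2,2]$. The chain rule and Lemma~\ref{lem:budget} give
\[
\mathrm{KL}(\P_+\Vert\P_-)\lesssim\epsilon^2\,\E_+\sum_{t=2}^Tw(a_t)^2\big(\sigma^2+v_t+v_{t-a_t}\big)\lesssim T\epsilon^{2q}+\epsilon^2M(L)\frac TL\le2\epsilon_0^2 .
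\]
By Pinsker's inequality, a small enough $\epsilon_0$ makes the total variation distance at most $1/2$. Therefore
\[
R_++R_-\ge\epsilon^q\sum_{t\le T}\big(\P_+(\x_t\ne\x_+)+\P_-(\x_t=\x_+)-2p\big)\ge\frac{T\epsilon^q}{4}=\frac{\epsilon_0^q}{4}\cdot\frac TL .\qedhere
\]
\end{proof}

\end{document}
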